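# A SHORT PROOF OF CONVERGENCE FOR PADÉ APPROXIMATIONS OF SQUARED EXPONENTIAL COVARIANCE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Särkkä and Piché showed that the $[2n/4n]$ Padé approximants of the squared exponential spectral density give uniformly convergent prior covariances, posterior means and posterior variances. Their proof obtains positivity, point-wise convergence and domination by three separate arguments. We replace all three with one inequality, derived in a few lines from the binomial theorem and Euler's integral for the factorial. The proof needs no induction, no theorem about Padé approximants and no dominated convergence. It covers every $[L/M]$ approximant with $L$ even and $2\le L\le M-2$, and it bounds the errors of the $[2n/4n]$ sequence by $O(n\,16^{-n})$.

***Index Terms*—** Gaussian process regression, state-space approximation, squared exponential, Padé approximant, uniform convergence

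## 1. INTRODUCTION

In Gaussian process (GP) regression [2], a function on $\mathbb R$ is given a zero mean prior with covariance $k(t,t')$ and is observed at fixed times $t_1,\dots,t_N$. Let $\mathbf y$ be the observations, and let the noise be Gaussian with positive definite covariance $\boldsymbol\Sigma$. The posterior mean and variance are

$$
\mu(t)=\mathbf k^{\mathsf T}(t)(\mathbf K+\boldsymbol\Sigma)^{-1}\mathbf y,\qquad
V(t)=k(t,t)-\mathbf k^{\mathsf T}(t)(\mathbf K+\boldsymbol\Sigma)^{-1}\mathbf k(t), \tag{1}
$$

where $\mathbf K=(k(t_i,t_j))_{i,j}$ and $\mathbf k(t)=(k(t,t_j))_j$. A valid spectral density, meaning an even, non-negative and integrable function $S$, defines a covariance function by

$$
k(t,t')=\frac1{2\pi}\int_{\mathbb R} S(\omega)\,e^{i\omega(t-t')}\,\mathrm d\omega. \tag{2}
$$

When $S$ is rational, the prior has a state-space form, and Kalman smoothing solves the regression problem in time linear in $N$ [3]. For the squared exponential (SE) covariance $k(t,t')=s^2\exp(-(t-t')^2/(2\ell^2))$, with $s,\ell>0$, the density is

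$$
S(\omega)=s^2\sqrt{2\pi}\,\ell\,e^{-x},\qquad x=\frac{\ell^2\omega^2}{2}. \tag{3}
$$

One therefore replaces $e^{-x}$ by a rational function and asks whether (1) and (2) converge as its order grows. We keep the notation $x$ throughout.

Särkkä and Piché [1] proved uniform convergence for Taylor, Padé and central limit theorem (CLT) approximations. We take their Padé result [1, Theorem 4.1] as the main theorem, since the other two follow directly from dominated convergence. Its proof also uses dominated convergence, but needs three inputs:

1. point-wise convergence, from a theorem of Saff and Varga [4];
2. positivity, from Padé's thesis [5, §66];
3. an integrable majorant [1, Lemma A.1], obtained by induction through the auxiliary approximants $[2n+2/4n+3]$. The inductive step rests on two polynomial inequalities, one of which is justified by reference to arguments in [6].

Later work has tested these approximants numerically [7] and established rates for rational approximations of Matérn densities [8]. We know of no other proof of the main theorem.

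The purpose of this article is to prove it from a single estimate. We start from integral formulas that go back to Hermite [9] and Padé [5] (see also [10, 11]), and we derive them where they are needed. Using such formulas to bound the Padé error on $[0,\infty)$ is an idea of Saff and Varga [4] and of Saff, Varga and Ni [12], which is the closest earlier work in method. As we recall it, [12] gives the uniform bound $2^{L-M}/\binom ML$. A constant bound, however, cannot be integrated over all frequencies. Our observation is that two adjacent terms of the Padé denominator already give a bound that is both small and integrable.

Sections 2 and 4 contain the entire proof. Sections 3 and 5 record the other two families for completeness, and Section 6 discusses accuracy.

## 2. UNIFORM CONVERGENCE OF PRIORS AND POSTERIORS

We begin with the standard passage from spectral densities to regression, which corresponds to [1, Theorems 2.1 and 2.2]. Here $k_n,\mu_n,V_n$ denote the functions (2) and (1) formed from a density $S_n$.

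**Theorem 2.1** (Convergence from the integrated spectral error)**.** *Let $S$ and $S_n$ be any valid spectral densities such that*

$$
\delta_n=\frac1{2\pi}\int_{\mathbb R}|S_n(\omega)-S(\omega)|\,\mathrm d\omega\to0 .
$$

*Then $\sup|k_n-k|\le\delta_n$, and both $\sup|\mu_n-\mu|$ and $\sup|V_n-V|$ are $O(\delta_n)$.*

*Proof.* By (2), $k$ is bounded and $|k_n-k|\le\delta_n$. The matrices $\mathbf K_n+\boldsymbol\Sigma$ and $\mathbf K+\boldsymbol\Sigma$ are positive definite and independent of $t$. Since inversion is smooth, their inverses differ by $O(\delta_n)$. Thus every factor in (1) is bounded and changes by $O(\delta_n)$, uniformly in $t$. The same then holds for finite sums and products of these factors. □

## 3. TAYLOR SERIES APPROXIMATIONS

For the reciprocal Taylor polynomials, the argument of [1] needs no change.

**Theorem 3.1** (Convergence of Taylor approximations)**.** *Let $S$ be the SE density and $S_n(\omega)=S(0)/\sum_{j=0}^n x^j/j!$ for $n\ge1$. Then $k_n,\mu_n,V_n$ converge uniformly to $k,\mu,V$.*

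*Proof.* We have $S_n\to S$ point-wise and $0<S_n\le S(0)/(1+x)$, which is integrable in $\omega$. Dominated convergence gives $\delta_n\to0$, and Theorem 2.1 applies. □

## 4. PADÉ APPROXIMATIONS

The $[L/M]$ Padé approximant of $e^{-x}$ is $P(x)/Q(x)$, where

$$
P(x)=\sum_{j=0}^{L}\binom Lj(L+M-j)!\,(-x)^j,\qquad
Q(x)=\sum_{j=0}^{M}\binom Mj(L+M-j)!\,x^j. \tag{4}
$$

These are the polynomials of [1, (16)–(17)], evaluated at $-x$ and multiplied by $(L+M)!$. The corresponding approximation of the SE density (3) is $S_{[L/M]}(\omega)=S(0)\,P(x)/Q(x)$.

**Theorem 4.1** (Convergence of Padé approximations)**.** *Let $L$ be even with $2\le L\le M-2$, and put $\alpha=\binom ML$ and $\beta=\frac1M\binom M{L+1}$. Then $S_{[L/M]}$ is a valid spectral density, and*

$$
\frac1{2\pi}\int_{\mathbb R}|S_{[L/M]}(\omega)-S(\omega)|\,\mathrm d\omega
\le s^2\sqrt{\frac{\pi}{\alpha\beta}}\le s^2\sqrt{\frac\pi M}. \tag{5}
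$$

*Along any sequence of such pairs with $M\to\infty$, and in particular for $[L/M]=[2n/4n]$, the prior covariance, posterior mean and posterior variance converge uniformly to those of the SE model.*

*Proof.* Let $x\ge0$. By the binomial theorem and $\int_0^\infty u^me^{-u}\,\mathrm du=m!$,

$$
P(x)=\int_0^\infty(u-x)^Lu^Me^{-u}\,\mathrm du,\qquad
Q(x)=\int_0^\infty v^L(v+x)^Me^{-v}\,\mathrm dv. \tag{6}
$$

The substitution $u=v+x$ shows that the part $u\ge x$ of the first integral equals $e^{-x}Q(x)$. Hence

$$
P(x)-e^{-x}Q(x)=\int_0^x(u-x)^Lu^Me^{-u}\,\mathrm du. \tag{7}
$$

Since $L$ is even, $0\le(u-x)^L\le x^L$ on $[0,x]$. So (7) lies between $0$ and $M!\,x^L$.

All terms of $Q$ in (4) are non-negative. Keeping only $j=L$ and $j=L+1$ gives

$$
Q(x)\ge M!\,x^L(\alpha+\beta x). \tag{8}
$$

Dividing (7) by $Q(x)>0$, we obtain

$$
\boxed{\,0\le\frac{P(x)}{Q(x)}-e^{-x}\le\frac1{\alpha+\beta x}\,} \tag{9}
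$$

The left inequality shows that the even function $S_{[L/M]}$ is positive. The right inequality bounds the left side of (5) by

$$
\frac{s^2\ell}{\sqrt{2\pi}}\int_{\mathbb R}\frac{\mathrm d\omega}{\alpha+\beta\ell^2\omega^2/2}
=s^2\sqrt{\frac\pi{\alpha\beta}},
$$

so $S_{[L/M]}$ is also integrable. Finally, $\binom Mj\ge M$ for $1\le j\le M-1$, which gives $\alpha\ge M$ and $\beta\ge1$. This proves (5), and the convergence follows from Theorem 2.1. □

Formula (4) need not be taken on trust either. By (7), $P(x)-e^{-x}Q(x)=O(x^{L+M+1})$ as $x\to0$, which is the defining property of the approximant.

## 5. CENTRAL LIMIT THEOREM APPROXIMATIONS

The third family consists of rescaled powers of one rational function. The following statement and its argument are those of [1, Theorem 5.1 and Corollary 5.1].

**Theorem 5.1** (Convergence of CLT approximations)**.** *Let $r$ be rational and non-negative on $[0,\infty)$, with $r(0)=1$ and $r'(0)=-1$. Suppose that the functions $S_n(\omega)=S(0)\,r(x/n)^n$ have a common integrable majorant. Then $k_n,\mu_n,V_n$ converge uniformly to those of the SE model. Such a majorant exists if $r(x)\le1/(1+x)$ for all $x\ge0$.*

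*Proof.* For fixed $x$, we have $r(x/n)^n=(1-x/n+O(n^{-2}))^n\to e^{-x}$. Dominated convergence and Theorem 2.1 give the first claim. The second follows from $(1+x/n)^n\ge1+x$. □

**Example 5.1.** By Lemma A.1, every approximant in Theorem 4.1 can serve as $r$. This includes the $[2/4]$ approximant used in [1].

## 6. EVALUATION OF ACCURACY

For even $L$, identity (7) gives $S_{[L/M]}\ge S$. By (2), the largest covariance error therefore occurs at $t=t'$ and equals the left side of (5).

**Example 6.1.** For $[2n/4n]$ we have $\alpha=\binom{4n}{2n}$ and $\beta=\alpha/(4n+2)$. Thus

$$
\sup_{t,t'}|k_n(t,t')-k(t,t')|\le\frac{s^2\sqrt{\pi(4n+2)}}{\binom{4n}{2n}}=O(n\,16^{-n}). \tag{10}
$$

By Theorem 2.1, the posterior errors are also $O(n\,16^{-n})$, with constants depending on the model and the data. In [1], exponential decay of the covariance and posterior errors was observed numerically. We do not claim that (10) is sharp.

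**Example 6.2.** The condition $L\le M-2$ is needed. Let $L=M-1$ be even and $x\ge4M^2$. The probability density $u^Me^{-u}/M!$ has mean $M+1$, so Jensen's inequality in (6) gives $P(x)\ge M!\,(x-M-1)^{M-1}$. Using $v+x\le xe^{v/x}$ in (6) gives $Q(x)\le(M-1)!\,x^M(1-M/x)^{-M}$. Hence

$$
\frac{P(x)}{Q(x)}\ge\frac Mx\Big(1-\frac{M+1}x\Big)^{M-1}\Big(1-\frac Mx\Big)^M
\ge\frac Mx\Big(1-\frac{2M^2}x\Big)\ge\frac M{2x}.
$$

After changing variables from $\omega$ to $x$, the error in the prior variance is at least

$$
\frac{s^2}{\sqrt\pi}\int_{4M^2}^\infty\Big(\frac M{2x}-e^{-x}\Big)\frac{\mathrm dx}{\sqrt x},
$$

which tends to $s^2/(2\sqrt\pi)>0$ as $M\to\infty$.

## 7. CONCLUSION AND DISCUSSION

We have proved the Padé convergence theorem of [1] in full, with an explicit rate and for a wider range of degrees. The simplification comes from comparing each approximant directly with $e^{-x}$, so that no relation between different approximants is needed. Inequality (9) then does the work of the Saff–Varga theorem, Padé's positivity result, the inductive lemma and dominated convergence. We claim no novelty for the identities (6) and (7), or for the routine arguments in Theorems 2.1, 3.1 and 5.1.

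## A. UPPER BOUND FOR PADÉ APPROXIMANTS

The following lemma is used only in Example 5.1. Its $[2n/4n]$ case is [1, Lemma A.1], which thus also has a proof without induction.

**Lemma A.1.** *For $L$ and $M$ as in Theorem 4.1, $P(x)/Q(x)\le1/(1+x)$ for all $x\ge0$.*

*Proof.* The integral (7) is at most

$$
x^L\int_0^xu^Me^{-u}\,\mathrm du
=M!\,x^L\Big(1-e^{-x}\sum_{j=0}^M\frac{x^j}{j!}\Big)
\le M!\,x^L\big(1-(1+x)e^{-x}\big).
$$

By (8), $M!\,x^L\le Q(x)/(1+x)$. Dividing by $Q(x)$ gives $P(x)/Q(x)-e^{-x}\le1/(1+x)-e^{-x}$. □

## B. REFERENCES

[1] S. Särkkä and R. Piché, "On convergence and accuracy of state-space approximations of squared exponential covariance functions," in *Proc. IEEE International Workshop on Machine Learning for Signal Processing (MLSP)*, 2014.

[2] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*, MIT Press, 2006.

[3] J. Hartikainen and S. Särkkä, "Kalman filtering and smoothing solutions to temporal Gaussian process regression models," in *Proc. MLSP*, 2010.

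[4] E. B. Saff and R. S. Varga, "Convergence of Padé approximants to $e^{-z}$ on unbounded sets," *Journal of Approximation Theory*, vol. 13, no. 4, 1975.

[5] H. Padé, "Sur la représentation approchée d'une fonction par des fractions rationnelles," *Annales scientifiques de l'École Normale Supérieure, Sér. 3*, vol. 9, pp. 3–93 (supplément), 1892.

[6] G. A. Baker and P. Graves-Morris, *Padé Approximants Part I: Basic Theory*, Addison-Wesley, 1981.

[7] J. Loper, D. Blei, J. P. Cunningham, and L. Paninski, "Linear-time inference for Gaussian processes on one dimension," arXiv:2003.05554.

[8] D. Bolin, V. Mehandiratta, and A. B. Simas, "Linear cost and exponentially convergent approximation of Gaussian Matérn processes on intervals," *Journal of Machine Learning Research*, vol. 26, no. 96, pp. 1–34, 2025.

[9] C. Hermite, "Sur la fonction exponentielle," *Comptes rendus de l'Académie des Sciences*, vol. 77, 1873.

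[10] O. Perron, *Die Lehre von den Kettenbrüchen*, vol. II, Teubner, 3rd edition, 1957.

[11] H. Cohn, "A short proof of the simple continued fraction expansion of $e$," *American Mathematical Monthly*, vol. 113, 2006, arXiv:math/0601660.

[12] E. B. Saff, R. S. Varga, and W.-C. Ni, "Geometric convergence of rational approximations to $e^{-z}$ in infinite sectors," *Numerische Mathematik*, vol. 26, 1976.
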